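# The Exact Attribution Design Space

Claude

*Autonomous unpublished manuscript*

### How Faithful, Stable, and Complete a Feature Ranking Can Be

## Notation

| Symbol | Meaning |
|---|---|
| $m\ge2$ | Number of features in a collinear group |
| $\varphi_i(f)$ | Attribution of feature $i$ in the trained model $f$ |
| $s_{ij}$ | $+1$, $0$ or $-1$ as $i$ is reported above, tied with, or below $j$ |
| $S$ | Stability: expected Spearman correlation of two independent reports |
| $U$ | Unfaithfulness: expected fraction of pairs reported against the model |
| $C$ | Completeness: expected fraction of pairs not tied |
| $\nu$ | Mean flip rate of the training procedure |
| $\Psi_m,\ \Psi$ | Boundary curves (Definition 3) |
| $K,\ B$ | $k(k+1)$ and $2k+1$, for an integer $k\ge1$ |

## List of Named Results

1. Theorem 7 (Quantitative Impossibility)
2. Theorem 12 (Trilemma with Ties)
3. Theorem 15 (Exact Design Space)
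4. Proposition 18 (Several Groups)

## Abstract

Caraker, Arnold and Rhoads showed that a ranking of collinear features must give up faithfulness, stability or completeness, and asserted that the achievable methods form two families. We determine how much must be given up, by any method, with any randomization and any ensemble size.

For complete rankings of $m$ symmetric features, we find the whole achievable region to within $4/m$. Its boundary consists of infinitely many algebraic arcs and is an affine image of Razborov's triangle density curve. For every $m$ we exhibit $m$ exactly Pareto-optimal methods.

For rankings with ties, we find the limiting Pareto boundary of the convex hull of the design space. It is spanned by the all-tied report and the rankings with $k=1,2,\dots,\infty$ equal tiers. In particular,
$$(C-2U)_+^2\le C(1-S)+o(1).$$

## Executive Summary

**The problem.** The known impossibility excludes a perfect ranking. It does not say how much stability a given loss of faithfulness or completeness can buy.

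**The theorem.** Every complete method satisfies $U+\frac12\sqrt{1-S}\ge\nu$, with no symmetry assumption. Theorem 7 gives the sharp form.

**The design space.** The optimal complete methods are *tier rankings*. They fix an ordered partition of the features in advance and let the model order each part. For large symmetric groups and any nonnegative linear costs on $1-S$, $U$ and $1-C$, it is asymptotically optimal either to use equal tiers or to tie the whole group.

## 1 Introduction

Take a group of interchangeable features. Report the order that the trained model gives them, and the next training run will produce an unrelated report. Report them alphabetically, and half the comparisons will contradict the model. Tie them, and the report says nothing. This paper describes what can be achieved between these three choices.

**A concrete example.** Suppose six features are symmetric and we accept that 30% of the comparisons contradict the model. Using the alphabetical order in 60% of runs and the model's order in the rest gives stability $0.36$. Placing three fixed features above the other three, and letting the model order each triple, gives $27/35\approx0.77$. We prove that no complete method does better.

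The main result of Caraker, Arnold and Rhoads [1] is the Attribution Design Space Theorem. It describes a family $\mathcal A$ of complete, unstable methods and a family $\mathcal B$ of stable methods with ties, represented by the ensemble method DASH. Completeness is binary there, and the argument for exhaustiveness covers only deterministic rankings. The dichotomy also needs correcting: a constant complete ranking has $S=1$ and belongs to neither family.

Theorem 15 replaces the dichotomy with matching bounds and constructions.

**Contributions.**

1. **The region for complete rankings** (Theorem 15, Part I), including its nonconvex boundary, to within $4/m$.
2. **Exact optimality for every group size** (Part II), with a proof that only tier rankings meet the bound.
3. **The three-way tradeoff with ties** (Part III), which solves every linear cost problem as $m\to\infty$.
4. **Extensions** to training without symmetry (Theorem 7, §7.1) and to several groups (§7.2).

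For complete rankings, the new step is a reduction to counting triangles, after which theorems of Bollobás [3] and Razborov [4] apply. Ties need two further arguments, one for small tied blocks and one for large ones.

## 2 Setup: Three Desiderata as Quantities

A training procedure produces a random model $f$ with attributions $\varphi_1(f),\dots,\varphi_m(f)$.

**Definition 1 (Method).** A *method* is a random weak order on $[m]$, called the *report*, jointly distributed with $f$. A weak order is a ranking that may have ties. The report may depend on $f$, on other trained models and on further randomness. Separate evaluations are independent copies of the pair (model, report).

**Definition 2 (Stability, unfaithfulness, completeness).** Let $r,r'$ be the midrank vectors of two evaluations. With averages taken over pairs $i<j$, set
$$S=1-\frac{6\,\mathbb E\|r-r'\|^2}{m^3-m},\qquad U=\operatorname{avg}U_{ij},\qquad C=\operatorname{avg}\Pr[s_{ij}\ne0],$$
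where $U_{ij}=\Pr[s_{ij}(\varphi_i(f)-\varphi_j(f))<0]$. A method is *complete* if $C=1$.

Put $b_i=\sum_js_{ij}=2r_i-m-1$. Then
$$1-S=\frac{3\sum_i\operatorname{Var}(b_i)}{m^3-m}.\tag{1}$$
A strict order has $\sum_ib_i^2=(m^3-m)/3$. So for complete methods,
$$S=\frac{3\sum_i(\mathbb Eb_i)^2}{m^3-m}\ge0.\tag{2}$$

**Symmetry hypotheses.** The mean flip rate is
$$\nu=\operatorname{avg}\min\{\Pr[\varphi_i>\varphi_j],\Pr[\varphi_j>\varphi_i]\}.$$
Where stated, we assume one of the following.

- **(H1)** $\Pr[\varphi_i>\varphi_j]=1/2$ for all $i\ne j$. Equivalently, $\nu=1/2$.
- **(H2)** The model orders the features strictly and uniformly at random.

The proof of the design space theorem in [1] uses (H1). The stronger (H2) is the full symmetry considered there. It holds whenever the attributions are exchangeable and almost surely distinct.

**Which model is compared.** The value $U=1/2$ assigned to family $\mathcal A$ in [1] comes from comparing a report with an independent model. Definition 1 includes that case, in which (H1) forces $U=C/2$. It also lets the report depend on the model being explained, and this is what makes a tradeoff possible.

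**Definition 3 (Boundary curves).** For nonnegative integers $\mathbf n=(n_1,n_2,\dots)$ with sum $m$, put
$$\pi(\mathbf n)=\left(\frac{m^2-\sum n_j^2}{2(m^2-m)},\ \frac{m^3-\sum n_j^3}{m^3-m}\right).$$
A partition is *balanced* if its parts differ by at most one. Let $\Psi_m:[0,\frac12]\to[0,1]$ interpolate linearly between the points $\pi(\mathbf n)$ of the balanced partitions into $1,\dots,m$ parts.

Let $\Psi(\frac12)=1$. For $\frac1{k+1}<1-2u\le\frac1k$, let
$$\Psi(u)=1-\frac{1+3k\zeta^2-k(k-1)\zeta^3}{(k+1)^2},\qquad \zeta=\sqrt{\frac{(k+1)(1-2u)-1}{k}}.$$
Equivalently, let $a$ be the probability vector with $k$ entries $\frac{1+\zeta}{k+1}$ and one entry $\frac{1-k\zeta}{k+1}$. Then
$$2u=1-\sum a_j^2,\qquad\Psi(u)=1-\sum a_j^3.\tag{3}$$

For example, $\Psi(u)=3u$ on $[0,\frac14]$.

**Lemma 4.** *Both curves are continuous and strictly increasing, and $\Psi_m$ is concave. Moreover, for every $k\ge1$,*
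$$\Psi_m(u)\le1-(1-2u)^2,\qquad K\Psi(u)\le2Bu+k(k-1).$$

*Proof.* The point $\pi(\mathbf n)$ is the average, with weights $n_j/m$, of the points
$$\left(\frac{m-n}{2(m-1)},\ \frac{m^2-n^2}{m^2-1}\right)\quad\text{at } n=n_j.$$
For $n=1,\dots,m$ these lie on an increasing concave parabolic arc. A balanced partition uses at most two consecutive values of $n$, so its point lies on the inscribed polygon. Hence $\Psi_m$ is concave and strictly increasing.

Since $\frac{n^2-1}{m^2-1}\ge(\frac{n-1}{m-1})^2$, all these points lie under the concave curve $1-(1-2u)^2$. This gives the first inequality.

On its $k$th arc, $\Psi$ has slope $3(2-(k-1)\zeta)/(k+1)$, which is positive and nondecreasing in $u$. So each arc is convex. The arcs meet at the points $(\frac{j-1}{2j},1-j^{-2})$, where
$$2Bu+k(k-1)-K\Psi(u)=\frac{(j-k)(j-k-1)}{j^2}\ge0.$$
Convexity of the arcs and continuity give the second inequality. ∎

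## 3 The Quantitative Impossibility

### 3.1 From Rankings to Triangles

For an antisymmetric array $q$ on three points, define
$$Q(q)=q_{12}q_{13}+q_{21}q_{23}+q_{31}q_{32}.$$
For any antisymmetric matrix, expanding the squares gives
$$\sum_i\Big(\sum_jq_{ij}\Big)^2=2\sum_{i<j}q_{ij}^2+2\sum_{\text{triples}}Q(q).\tag{4}$$

**Lemma 5 (Triples).** *Write $(x,y,z)=(q_{12},q_{23},q_{31})$. Then*
$$2Q=x^2+y^2+z^2-(x+y+z)^2.$$
*If $x,y,z\in[-1,1]$, then also*
$$2Q\le|x|+|y|+|z|-|xyz|.$$
*A weak order has $Q(s)=0$ if all three points are tied, and $Q(s)=1$ otherwise.*

*Proof.* We have $Q=-(xy+yz+zx)$, which gives the first and last claims.

On each orthant both sides of the inequality are multilinear, so it suffices to check $x,y,z\in\{0,\pm1\}$. With at most one nonzero entry, both sides vanish. Otherwise the right side is $2$ and $Q\in\{1,-1,-3\}$. ∎

We use two published theorems.

- **Bollobás [3].** Let $e_k,t_k$ be the numbers of edges and triangles in the balanced complete $k$-partite graph on $m$ vertices. If $h$ is convex on $[0,\binom m2]$ and $h(e_k)\le t_k$ for $k=1,\dots,m$, then every graph with $m$ vertices and $e$ edges has at least $h(e)$ triangles.
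- **Razborov [4].** Among graphs of limiting edge density $x\in[1-\frac1k,1-\frac1{k+1}]$, the limiting triangle density is minimized by complete multipartite graphs with $k$ equal parts and one further part that is no larger.

**Lemma 6 (Weighted forms).**

*(a) Give the pairs of $[m]$ weights $p_{ij}\in[0,1]$. Put $e=\sum_{i<j}p_{ij}$ and $t=\sum_{i<j<l}p_{ij}p_{jl}p_{il}$. Then*
$$\frac{3(me-t)}{m^3-m}\le\Psi_m\Big(\frac e{m^2-m}\Big).$$

*(b) Let $T_1,T_2,T_3$ be i.i.d. with finitely many values, and let $p$ be a symmetric function with values in $[0,1]$. Put $x=\mathbb Ep(T_1,T_2)$ and $y=\mathbb E[p(T_1,T_2)p(T_2,T_3)p(T_1,T_3)]$. Then*
$$(3x-y)/2\le\Psi(x/2).$$

*Proof.* (a) A complete multipartite graph with part sizes $\mathbf n$ has
$$2e=m^2-\sum n_j^2,\qquad3(me-t)=m^3-\sum n_j^3.\tag{5}$$
So Bollobás's theorem applies to the convex function $h(e)=me-\frac{m^3-m}3\Psi_m(\frac e{m^2-m})$. This proves (a) for graphs. For weights, include each edge independently with probability $p_{ij}$ and use Jensen's inequality.

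(b) Sample a large graph with i.i.d. vertex labels and edge probabilities $p$. Its edge and triangle densities converge to $x$ and $y$. For $x<1$, take $a$ as in (3) with $u=x/2$. Razborov's theorem gives $y\ge1-3\sum a_j^2+2\sum a_j^3$, which rearranges to the claim. If $x=1$, then $y=1$. ∎

### 3.2 Main Bound for Complete Rankings

**Theorem 7 (Quantitative Impossibility).** *For any training distribution, every complete method with $U\le\nu$ satisfies*
$$S\le\Psi_m\big(U+\tfrac12-\nu\big)\qquad\text{and}\qquad S\le\Psi\big(U+\tfrac12-\nu\big)+\frac1{m^2-1}.$$
*In particular, every complete method has $U+\frac12\sqrt{1-S}\ge\nu$.*

*Proof.* Put $q_{ij}=\mathbb Es_{ij}$ and $p_{ij}=|q_{ij}|$, and define $e,t$ as in Lemma 6. Completeness gives
$$\Pr[s_{ij}=1]\ge\Pr[\varphi_i>\varphi_j]-U_{ij},$$
and the same with $i,j$ exchanged. Since $p_{ij}=1-2\min\{\Pr[s_{ij}=1],\Pr[s_{ij}=-1]\}$, averaging gives
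$$\frac e{m^2-m}\le U+\frac12-\nu.\tag{6}$$

Each pair lies in $m-2$ triples. By (2), (4), Lemma 5 and $q_{ij}^2\le p_{ij}$,
$$\frac{m^3-m}3\,S\le2e+(m-2)e-t=me-t.\tag{7}$$

Lemma 6(a) and (6) now give the first bound. Lemma 6(b), with uniform labels in $[m]$ and $p_{ii}=0$, gives $3(me-t)/m^3\le\Psi(e/m^2)$, and hence the second. The last claim follows from the first bound and Lemma 4. ∎

If two models order some pair oppositely, choosing between them with a fair coin gives $\nu>0$. Theorem 7 then excludes $(S,U,C)=(1,0,1)$, which is the impossibility of [1] for transitive rankings.

## 4 Quantitative Bounds with Ties

We first prove an exact inequality for a randomly drawn feature. Section 4.3 transfers it to groups of $m$ features.

Let $(T,X,Z)$ be random variables such that $T$ and the real variable $Z$ take finitely many values, and $X$ is uniform on $[0,1]$ and **independent of $T$**. Think of $T$ as a feature's fixed type, $X$ as its position in the model's order, and $Z$ as its reported level.

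Primes denote an independent copy. Put $s=\operatorname{sgn}(Z-Z')$ and $\beta=\mathbb E[s\mid Z]$, and define
$$I=3\,\mathbb E\operatorname{Var}(\beta\mid T),\qquad c=\Pr[Z\ne Z'],\qquad\tau=\mathbb E[s\operatorname{sgn}(X-X')].$$
These play the roles of $1-S$, $C$ and $C-2U$.

Write $a_z=\Pr[Z=z]$ and $A_j=\sum_za_z^j$, so that $c=1-A_2$. Fix $k\ge1$. We will show that
$$\Lambda:=KI+c-B\tau\ge0.$$

### 4.1 Small Tied Blocks

Inside each tied block we compare features cyclically. This increases agreement with the model without changing any feature's total score. The resulting relation is not transitive, but Lemmas 5 and 6 do not require transitivity.

**Lemma 8.** *Let $\lambda_1=7/8$, and let $\lambda_k=k-\frac12$ for $k\ge2$. Then*
$$\Lambda\ge\sum_za_z^2(\lambda_k-Ka_z).$$

*Proof.* Let $V$ be the conditional distribution function of $X$ given $Z$, evaluated at $X$. Given $Z$, it is uniform on $[0,1]$. Within a level it almost surely orders points as $X$ does.

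Fix $w\in(0,\frac12]$. Let $\kappa$ be the odd 1-periodic function equal to $1$ on $(0,w)$, to $-1$ on $(1-w,1)$, and to $0$ elsewhere in $[0,1)$. Put
$$\tilde s=s+\mathbf 1_{Z=Z'}\,\kappa(V-V').$$
Let $q$, $g$ and $h$ be the conditional expectations, given $(T,T')$, of $\tilde s$, $\tilde s\operatorname{sgn}(X-X')$ and $|\tilde s|$.

The distance between two independent uniform variables is less than $w$ with probability $2w-w^2$. It exceeds $1-w$ with probability $w^2$. Hence
$$\mathbb Eg=\tau+2w(1-w)A_2,\qquad\mathbb Eh=1-(1-2w)A_2.\tag{8}$$

Given $(T,T')$, the variable $\operatorname{sgn}(X-X')$ is a fair sign. So $g\pm q\le\mathbb E|\operatorname{sgn}(X-X')\pm1|=1$, and
$$g+|q|\le1,\qquad g\le h,\qquad|q|\le h.\tag{9}$$

The function $q$ is antisymmetric. Because $\kappa$ has mean zero, $\mathbb E[q\mid T]=\mathbb E[\beta\mid T]$. Evaluating $Q(q)$ on three independent types therefore gives $\mathbb EQ(q)=3\,\mathbb E[\mathbb E[\beta\mid T]^2]$. Likewise, the last claim of Lemma 5 gives $3\,\mathbb E\beta^2=1-A_3$. Thus
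$$I=1-A_3-\mathbb EQ(q).\tag{10}$$

*Case $k\ge2$.* Take $w=\frac12$. By (8) and (9), $x:=\mathbb E|q|\le1-\tau-A_2/2$. Lemmas 5, 6(b) and 4 give
$$K\,\mathbb EQ(q)\le K\Psi(x/2)\le Bx+k(k-1).$$
Substituting in (10) yields $\Lambda\ge(B/2-1)A_2-KA_3$.

*Case $k=1$.* Take $w=\frac14$. We claim that $g+q^2\le(1+h)/2$. This follows from (9):

- If $|q|\le\frac12$, then $g+q^2\le g+|q|/2\le(1+g)/2$.
- If $|q|\ge\frac12$, then $g+q^2\le1-|q|+q^2\le(1+|q|)/2$.

With (8), the claim gives $\mathbb Eq^2\le1-\tau-\frac58A_2$. The identity in Lemma 5 gives $2\,\mathbb EQ(q)\le3\,\mathbb Eq^2$. Substituting in (10) yields $\Lambda\ge\frac78A_2-2A_3$. ∎

### 4.2 A Large Tied Block

For large blocks we compare Kendall and Spearman agreement. Capéraà and Genest [7] showed that the Spearman coefficient is the larger one under positive dependence. The next lemma measures the extra gap that ties force. It is proved in Appendix A.

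**Lemma 9 (Staircase inequality).** *Cut $[0,1]$ into consecutive intervals of lengths $\alpha_1,\dots,\alpha_n\ge0$, and again into intervals of lengths $\alpha_1',\dots,\alpha_n'\ge0$. Let $s(x,y)=\operatorname{sgn}(z-z')$ when $x$ lies in interval $z$ of the first partition and $y$ lies in interval $z'$ of the second. Then*
$$\iint s(x,y)\big[3(x-y)-\operatorname{sgn}(x-y)\big]\,dx\,dy\ \ge\ \frac34\sum_z\alpha_z\alpha_z'\Big(1-\frac{\alpha_z+\alpha_z'}2\Big).$$

**Lemma 10.** *With $\gamma=1/(4K)$,*
$$\Lambda\ge\sum_z\big[(1+\gamma)(2a_z^2-a_z^3)-a_z^2\big]-\gamma.$$

*Proof.* **Step 1: Rearrangement.** Changing the coupling of $X$ and $Z$ given $T$ preserves $I$, $c$ and every $a_z$. For fixed $x',z'$, both $\operatorname{sgn}(X-x')$ and $\operatorname{sgn}(Z-z')$ are nondecreasing. By the rearrangement inequality, the increasing coupling maximizes their expected product.

Applying this to each copy in turn can only increase $\tau$. We may therefore assume that, given $T$, the levels of $Z$ occupy consecutive intervals of $X$, of lengths $\alpha_z=\Pr[Z=z\mid T]$.

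**Step 2: Cauchy–Schwarz.** Put
$$\varrho=3\,\mathbb E[s(X-X')],\qquad\bar X=\mathbb E[X\mid T,Z],\qquad H=\sum_z\mathbb E\alpha_z^3.$$
The law of total variance gives $3\,\mathbb E(2\bar X-1)^2=1-H$. By antisymmetry of $s$ and independence of $X$ and $T$,
$$\varrho=3\,\mathbb E[\beta(2X-1)]=3\,\mathbb E\big[(\beta-\mathbb E[\beta\mid T])(2\bar X-1)\big]\le\sqrt{I(1-H)}.$$
Since $B^2=4K+1$, the AM–GM inequality gives $B\varrho\le KI+(1+\gamma)(1-H)$. Thus
$$\Lambda\ge B(\varrho-\tau)+(1+\gamma)H-A_2-\gamma.$$

**Step 3: The gap.** Apply Lemma 9 given $(T,T')$ and average. Since $\mathbb E\alpha_z=a_z$,
$$\varrho-\tau\ge\frac34\sum_z\big(a_z^2-a_z\mathbb E\alpha_z^2\big).$$
The summands are nonnegative, and $3B/4\ge2(1+\gamma)$. Therefore
$$\Lambda\ge(1+\gamma)\sum_z\big(2a_z^2-2a_z\mathbb E\alpha_z^2+\mathbb E\alpha_z^3\big)-A_2-\gamma.$$
To finish, use $\mathbb E\alpha_z^3-2a_z\mathbb E\alpha_z^2+a_z^3=\mathbb E[\alpha_z(\alpha_z-a_z)^2]\ge0$. ∎

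**Proposition 11.** *For every $k\ge1$, we have $KI+c\ge B\tau$.*

*Proof.* If every $a_z\le\lambda_k/K$, Lemma 8 applies. Otherwise some block has mass $a>\lambda_k/K$.

In that case $a^2\ge5\gamma/4$. For $k=1$ this follows from $49/256\ge5/32$. For $k\ge2$ it follows from $4(2k-1)^2\ge5k(k+1)$.

Every summand in Lemma 10 is nonnegative. Keeping only this block gives
$$\Lambda\ge(1-a)\big[a^2-\gamma(1+a-a^2)\big]\ge0,$$
because $1+a-a^2\le5/4$. ∎

### 4.3 From a Random Feature to a Finite Group

**Theorem 12 (Trilemma with Ties).** *Under (H2), every method satisfies, for every $k\ge1$,*
$$1-S\ \ge\ \frac{(2k+1)(C-2U)-C}{k(k+1)}-26\,m^{-2/5}.$$

*Proof.* **Step 1: Types.** Let $n=\lceil m^{1/5}\rceil$ and cut $[-1,1]$ into $n$ equal intervals. The *type* of feature $i$ is the interval containing $\mathbb Eb_i/m$. Types are deterministic. Let $m_t$ be the number of features of type $t$.

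Draw $m$ fresh independent uniform variables and assign them to the features in the model's order. By (H2), the resulting $W_1,\dots,W_m$ are i.i.d. uniform.

Let $D_t$ be the supremum distance between the empirical distribution function of the $W_i$ of type $t$ and the uniform distribution function. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [8] states that $\Pr[D_t>x]\le2e^{-2m_tx^2}$. Integrating and applying Cauchy–Schwarz gives
$$\mathbb E\sum_t\frac{m_t}mD_t\le\sqrt{\frac{\pi n}{2m}}.\tag{11}$$

**Step 2: Conditioning on a run.** Fix the model, the report and the $W_i$. Draw a feature $J$ uniformly. Let $T$ be its type and $Z$ its reported midrank. Put
$$X=\frac{(\text{rank of }W_J\text{ within its type})-\xi}{m_T},$$
where $\xi$ is an independent uniform variable on $[0,1]$. Then $X$ is uniform and independent of $T$, so Proposition 11 holds for this run. Also $\beta=b_J/m$ and $|X-W_J|\le D_T$.

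**Step 3: Averaging over runs.** First, $\mathbb Ec=(1-\frac1m)C$.

Next, a conditional variance is at most the mean squared distance to the midpoint of the type interval. That midpoint is within $1/n$ of $\mathbb Eb_i/m$, so (1) gives
$$\mathbb EI\le1-S+3/n^2.$$

Finally, $\operatorname{sgn}(X-X')$ can differ from $\operatorname{sgn}(W_J-W_{J'})$ only if $|X-X'|\le D_T+D_{T'}$. Given the run and both types, this has probability at most $2(D_T+D_{T'})$. By (11),
$$\mathbb E\tau\ge\Big(1-\frac1m\Big)(C-2U)-8\sqrt{\frac{\pi n}{2m}}.$$

Now average Proposition 11 and divide by $K$. Since $B/K\le3/2$ and $(B(C-2U)-C)/K\le1$, the stated inequality holds with error at most
$$\frac3{n^2}+\frac1m+12\sqrt{\frac{\pi n}{2m}}\le(4+12\sqrt\pi)\,m^{-2/5}<26\,m^{-2/5}.\qquad∎$$

## 5 Resolution: Tier Rankings

**Definition 13 (Tier ranking).** Fix an ordered partition of $[m]$ into *tiers* before training. The tier ranking orders features in different tiers by the partition, and features in the same tier by $\varphi(f)$.

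One tier gives the model's own ranking, and $m$ tiers give a constant ranking. Every tier ranking uses a single trained model.

**Proposition 14.** *Assume (H1).*

*(a) The tier ranking with sizes $\mathbf n$ is complete and has $(U,S)=\pi(\mathbf n)$.*

*(b) The same $S$ is achieved by complete methods with every larger value of $U$ up to $\frac12$.*

*(c) For every finite probability vector $a$, some tier ranking has $(U,S)$ within $4/m$ of $\big(\frac12(1-\sum a_j^2),\,1-\sum a_j^3\big)$ in each coordinate.*

*Proof.* (a) Pairs inside a tier have $U_{ij}=0$ and $\mathbb Es_{ij}=0$. All other pairs have $U_{ij}=\frac12$ and $\mathbb Es_{ij}=\pm1$. So $\mathbb Es$ is the sign matrix of a weak order, and (7) holds with equality. Now apply (5).

(b) With a chosen probability, order the features within tiers by an independent model. This preserves $\mathbb Es$, and hence $S$, while moving $U$ linearly to $\frac12$.

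(c) Round each $ma_j$ up or down so that the sum remains $m$. This changes $\sum a_j^2$ by at most $2/m$ and $\sum a_j^3$ by at most $3/m$. The denominators in $\pi$ change $2U$ by at most a further $1/m$, and $S$ by at most a further $1/m^2$. ∎

## 6 The Exact Design Space

In coordinates $(S,U,C)$, define
$$V_0=(1,0,0),\qquad V_k=\Big(1-\frac1{k^2},\ \frac{k-1}{2k},\ 1\Big)\quad(k\ge1),\qquad V_\infty=\Big(1,\frac12,1\Big).$$
Let $\mathcal P$ be the convex hull of these points. The point $V_0$ is the all-tied report, which DASH gives for a balanced ensemble [1]. Distances below use the maximum norm.

**Theorem 15 (Exact Design Space).**

**Part I (Complete rankings).** *Under (H1), the set of pairs $(U,S)$ achieved by complete methods with $U\le\frac12$ is within Hausdorff distance $4/m$ of*
$$\{(U,S):\ 0\le U\le\tfrac12,\ \ 0\le S\le\Psi(U)\}.$$

**Part II (Every group size).** *Under (H1), every complete method with $U\le\frac12$ has $S\le\Psi_m(U)$. Equality holds for the balanced rankings with $1,\dots,m$ tiers, so each is Pareto-optimal among all methods. Any complete method attaining equality agrees almost surely with a fixed tier ranking.*

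**Part III (Rankings with ties).** *Under (H2), for every achievable $(S,U,C)$ there is a point $(S^*,U^*,C)\in\mathcal P$ with*
$$U^*\le U\qquad\text{and}\qquad S\le S^*+26\,m^{-2/5}.$$
*Conversely, each of $V_0,V_1,\dots,V_\infty$ is within $4/m$ of an achievable triple.*

Reversing a complete report preserves $S$ and replaces $U$ by $1-U$. So the restriction $U\le\frac12$ loses nothing.

*Proof.* **Step 1: The region.** Theorem 7 with $\nu=\frac12$ places every achievable pair within $1/(m^2-1)$ of the stated region.

Conversely, let $(U,S)$ lie in the region and put $u=\Psi^{-1}(S)\le U$. By (3) and Proposition 14(c), some tier ranking lies within $4/m$ of $(u,S)$. If $u=\frac12$, use a constant ranking. Proposition 14(b) then raises the unfaithfulness to $U$ if necessary. This proves Part I.

**Step 2: Exact optimality.** The bound in Part II is Theorem 7, and balanced tiers attain it by Proposition 14(a). A method dominating a complete method must itself be complete. Since $\Psi_m$ is strictly increasing, no method dominates a balanced tier ranking.

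**Step 3: Equality.** Suppose $S=\Psi_m(U)$. Then (6) and (7) are equalities.

Equality in (7) forces $q_{ij}^2=|q_{ij}|$, so every $q_{ij}\in\{0,\pm1\}$. It also forces equality in Lemma 5, so no triple has exactly one nonzero pair. Hence $q_{ij}=0$ defines an equivalence relation.

Pairs in different classes are ordered in the same way almost surely. If $i,j$ share a class and $l$ lies outside it, then $Q=1$ gives $q_{li}=q_{lj}$. The classes therefore have a fixed order.

Equality in (6) forces $U_{ij}=|q_{ij}|/2$ for each pair. So within a class the report follows the model almost surely. This completes Part II.

**Step 4: Ties.** If $U\ge C/2$, take the point $(1-C)V_0+CV_\infty$. Otherwise $C>0$, and we can choose $k$ with
$$\frac1{k+1}\le\frac{C-2U}C\le\frac1k.\tag{12}$$
Let $V$ be the point of the segment $V_kV_{k+1}$ with unfaithfulness $U/C$. The point $(1-C)V_0+CV$ has $U^*=U$ and
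$$1-S^*=\frac{B(C-2U)-C}K.$$
Theorem 12 now gives the bound.

For the converse, the all-tied report achieves $V_0$ and a constant ranking achieves $V_\infty$. Proposition 14(c), with $a=(\frac1k,\dots,\frac1k)$, covers $V_k$. ∎

**Corollary 16 (Optimal method for any costs).** *Under (H2), for fixed $w_1,w_2,w_3\ge0$, the infimum of $w_1(1-S)+w_2U+w_3(1-C)$ over all methods converges as $m\to\infty$ to*
$$\min\Big\{w_3,\ \inf_{k\ge1}\Big(\frac{w_1}{k^2}+\frac{w_2(k-1)}{2k}\Big)\Big\}.$$

*Proof.* Apply Part III. A linear function has the same infimum on $\mathcal P$ as on its generating points. ∎

**Corollary 17 (A single inequality).** *Under (H2), every method satisfies*
$$(C-2U)_+^2\le C(1-S)+26\,m^{-2/5}.$$
*If $U=0$, then $S+C\le1+26\,m^{-2/5}$. The triple $(1-C,0,C)$ is achievable for every $C\in[0,1]$.*

*Proof.* Put $F=C-2U$ and assume $F>0$. For $k$ as in (12), we have $(kF-C)((k+1)F-C)\le0$. This says $F^2\le C(BF-C)/K$, and Theorem 12 applies.

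The second claim is Theorem 12 with $k=1$. For the third, report the model's order with probability $C$ and tie everything otherwise. Then $\mathbb Eb_i=0$, and (1) gives $1-S=C$. ∎

## 7 Extensions: Asymmetry and Several Groups

### 7.1 Sharpness Without Symmetry

The bound by $\Psi$ in Theorem 7 is asymptotically sharp for every pair $U\le\nu$.

Fix tiers with $\pi(\mathbf n)=(u_0,S_0)$. With probability $\theta$, let the model order all features uniformly. Otherwise let it respect the tier order and order each tier uniformly. The tier ranking then has
$$S=S_0,\qquad U=\theta u_0,\qquad\nu=\tfrac12-u_0+\theta u_0.$$
Thus $U+\frac12-\nu=u_0$, and varying $u_0$ and $\theta$ reaches every pair $U\le\nu$ in the limit. By Proposition 14(c), $(u_0,S_0)$ can approach any point of the graph of $\Psi$.

### 7.2 Several Collinear Groups

In [1], stability is measured over all $P$ features and unfaithfulness within groups. That problem reduces exactly to the single-group problem.

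**Proposition 18 (Several Groups).** *Partition $P$ features into groups of sizes $m_\ell\ge2$. Let $S$ be the stability of a method, and let $S_\ell$ be the stability of its restriction to group $\ell$. Then*
$$(P^3-P)(1-S)\ge\sum_\ell(m_\ell^3-m_\ell)(1-S_\ell).$$
*Equality holds when the groups are reported one above another in a fixed order.*

*Proof.* Let $d=s-s'$ be the difference between two evaluations. The left side equals $\frac32\mathbb E\sum_i(\sum_jd_{ij})^2$.

We claim that $Q(d)\ge0$ on every triple. For a weak order, the cyclic sum $s_{12}+s_{23}+s_{31}$ is $\pm1$ if there is no tie and $0$ otherwise. There are two cases.

- If the cyclic sum of $d$ is $0$ or $\pm1$, its square is at most the sum of the squared entries, because the entries are integers.
- If it is $\pm2$, both orders are strict, so some entry of $d$ is $\pm2$.

In both cases the identity in Lemma 5 proves the claim.

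So every term of (4) is nonnegative. Dropping the pairs and triples that meet several groups gives the inequality. When the groups have a fixed order, the dropped terms vanish. ∎

Stacking the groups changes no comparison within a group. The optimal methods for $P$ features are therefore obtained by stacking optimal methods for the groups.

## 8 Related Work

**Attribution impossibility results.** The three desiderata, the use of Spearman stability, the symmetry hypotheses and the design space question come from [1]. DASH is developed in [2]. Laberge et al. [9] report the partial order on which near-optimal models agree. Bilodeau et al. [10] prove limits on what complete, linear attributions reveal about a single model. We know of no earlier determination of the tradeoff studied here.

**Rank correlation inequalities.** Counting triples through squared scores goes back to Kendall and Babington Smith [5]. The closest mathematical precedent is the exact region of Kendall's $\tau$ and Spearman's $\rho$, found by Schreyer, Paulin and Trutschnig [6]. Their boundary is an affine image of $\Psi$, their extremal examples have the same block sizes, and their proof also counts triples.

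The curve itself is therefore known. Their theorem compares two coefficients of one pair of strict rankings. Ours relates a report's agreement with the model to its agreement with an independent report, and it allows ties.

Lemma 9 is a quantitative relative of the inequality in [7]. The cyclic comparison in Lemma 8 is modeled on the classical rotational tournament.

**Extremal graph theory.** The triangle bounds of Bollobás [3] and Razborov [4] supply the extremal input to Theorem 7 and Lemma 8. We use them without improving them.

**Stable ranking.** Liang et al. [11] obtain stability under changes to the data by returning sets of rankings. Chen and Jagadish [12] measure the robustness of a given ranking to changes in scoring weights. Both use notions of stability different from $S$.

## 9 Discussion

**Limitations.** For $0<C<1$ we determine the Pareto boundary of the convex hull, which may contain triples that no single method achieves.

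The error $26\,m^{-2/5}$ is informative only for very large groups, although some error term is necessary. For $m=2$, report $1\succ2$ when the model does and a tie otherwise. This has $U=0$ and $S+C=5/4$. Part II of Theorem 15 has no error term.

Stability with ties is measured by the squared midrank formula of Definition 2. Other conventions would pose different problems. The proofs have not been machine-checked.

**What a tier means.** Under symmetry, the assignment of features to tiers is a reporting convention and carries no evidence about importance. A report that uses tiers should disclose them.

**The role of ensembles.** Our upper bounds allow any number of trained models, and the optimal methods use at most one. Ensembles can estimate real differences between groups. Within a symmetric group, they cannot move the frontiers found here.

**Open problems.** It remains to find the nonconvex boundary for $0<C<1$, the exact finite-$m$ frontier between balanced tier rankings, and the true order of the error in Theorem 12.

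## Appendix A: Extended Proof Details

*Proof of Lemma 9.* **Step 1: A boundary integral.** On the unit square put
$$N(x,y)=\tfrac12|x-y|+(x-y)\big(y-\tfrac12\big),\qquad\omega=N(x,y)\,dx+N(y,x)\,dy.$$
The function $N$ equals $(x-y)y$ for $x\ge y$ and $(y-x)(1-y)$ for $x\le y$. So it is nonnegative and Lipschitz. The form $\omega$ vanishes along the bottom and right edges. Off the diagonal,
$$\partial_y[N(x,y)]-\partial_x[N(y,x)]=3(x-y)-\operatorname{sgn}(x-y)=:G(x,y).$$

By Green's theorem, the integral of $\omega$ along an increasing staircase from $(0,0)$ to $(1,1)$ equals the integral of $G$ below the staircase.

We have $s=\mathbf 1_{s>0}+\mathbf 1_{s\ge0}-1$ and $\iint G=0$. The sets $\{s>0\}$ and $\{s\ge0\}$ lie below the two staircases that enclose the tie rectangles. Hence
$$\iint sG=\sum_z\sigma_z,$$
where $\sigma_z$ is the sum of the integrals of $\omega$ along the four sides of rectangle $z$, each traversed rightward or upward.

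**Step 2: One rectangle.** Fix a rectangle $[x_-,x_+]\times[y_-,y_+]$ with sides $\alpha,\alpha'$ and center $(\bar x,\bar y)$. Put $\mu=(\alpha+\alpha')/2$ and $\delta=\bar y-\bar x$. We must show that $\sigma\ge\frac34\alpha\alpha'(1-\mu)$.

Since $N\ge0$, we may assume $\alpha\alpha'>0$. By symmetry we may assume $\delta\ge0$. Integrating the two terms of $N$ gives
$$\sigma=E+2\delta\big[\alpha'(\bar x-\tfrac12)-\alpha(\bar y-\tfrac12)\big]-\alpha\alpha'\mu,\qquad E=\begin{cases}2\mu\delta,&\delta\ge\mu,\\ \mu^2+\delta^2,&\delta\le\mu.\end{cases}$$

*Case 1: $\delta\ge\mu$.* Put $g=y_--x_+\ge0$, so that $2\delta=\alpha+\alpha'+2g$. Then
$$\begin{aligned}\sigma+\alpha\alpha'\mu&=(\alpha+\alpha'+2g)\big[\alpha\alpha'+\alpha(1-y_+)+\alpha'x_-\big]\\&\ge\alpha\alpha'\big[\alpha+\alpha'+g+(1-y_+)+x_-\big]=\alpha\alpha'.\end{aligned}$$
So $\sigma\ge\alpha\alpha'(1-\mu)$.

*Case 2: $\delta<\mu$.* Put
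$$d=\frac{\alpha'-\alpha}2,\qquad d_\pm=y_\pm-x_\pm=\delta\pm d,\qquad v_-=\frac{x_-+y_-}2,\qquad v_+=1-\frac{x_++y_+}2.$$
Then $\alpha\alpha'=\mu^2-d^2$ and $v_-+v_+=1-\mu$. We have
$$\sigma-\alpha\alpha'(1-\mu)=v_-d_+^2+v_+d_-^2-\mu d_-d_+,$$
since both sides expand to $\delta^2+d^2-2\mu\delta^2+2\delta d(\bar x+\bar y-1)$.

If $d_-d_+\le0$, the right side is nonnegative and we are done. Otherwise both $d_\pm$ are positive. The rectangle lies in the unit square, so $v_\pm\ge d_\pm/2$. Consequently
$$\delta\le1-\mu,\qquad v_-d_+^2+v_+d_-^2\ge\delta\,d_-d_+.$$
Also $d_-d_+=\delta^2-d^2\le\alpha\alpha'\delta^2/\mu^2$, because $\delta<\mu$. Therefore
$$\alpha\alpha'(1-\mu)-\sigma\le\alpha\alpha'\,\frac{\delta^2(\mu-\delta)}{\mu^2}\le\frac{\alpha\alpha'\delta}4\le\frac{\alpha\alpha'(1-\mu)}4.\qquad∎$$
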